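# SHARP SECOND-ORDER THRESHOLDS FOR NONDEGENERATE RELAXATIONS OF MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeMiguel, Friedlander, Nogales, and Scholtes relax a mathematical program with equilibrium constraints (MPEC) so that a given solution becomes a nondegenerate minimizer of a smooth problem. They assume MPEC-LICQ, strict complementarity for the ordinary bounds, and a strong second-order condition. We keep the first two assumptions and determine how far the third can be weakened. For each of three weaker conditions, the answer is a threshold on a condition number of the reduced Hessian. The thresholds are approximately $1.756$, exactly $2$, and $2\pi/(\pi-2)\approx5.504$.

Below the threshold, the strong condition can be restored by adding to the objective $n+1$ weighted terms that vanish on the feasible set, where $n$ is the number of complementarity pairs. On a normalized class of quadratic MPECs, $2^{O(n)}$ relaxations then suffice. Above the threshold, the same class requires $2^{\Theta(n^2)}$ relaxations, even if arbitrary smooth constraints, penalty terms, and auxiliary variables are allowed.

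**Key words.** mathematical programs with equilibrium constraints, relaxation, interior-point methods, second-order conditions, lower bounds

**AMS subject classifications.** 90C22, 90C30, 90C33, 90C60

## 1. Introduction.

Complementarity constraints violate the regularity assumptions on which Newton-type methods for nonlinear programs (NLPs) rely. A common remedy is to pass to a relaxed problem. Ideally, the solution of the original problem is a nondegenerate minimizer of the relaxed one. The primal-dual Jacobian is then nonsingular there, and an unmodified interior-point method can converge rapidly. This paper asks when such a relaxation is available.

The problems of interest are

$$\boxed{\begin{array}{lll}\text{(MPEC)}\qquad & \underset{x}{\text{minimize}} & f(x)\\ & \text{subject to} & c(x)=0,\quad \min(x_1,x_2)=0,\quad x_0\ge0,\end{array}}$$

with $x=(x_0,x_1,x_2)$, $x_1,x_2\in\mathbb R^n$, and twice continuously differentiable $f$ and $c$.

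### 1.1. Other work on MPECs.

The relaxation of Scholtes [17] loses its interior as its parameter tends to zero. DeMiguel, Friedlander, Nogales, and Scholtes [6] avoid this by relaxing the bounds on $x_1$ and $x_2$ as well as their products. Their Theorem 3.1 makes the solution a nondegenerate minimizer of such a *two-sided* relaxation, even if some multipliers of the complementarity variables vanish. The idea remains in use, most recently in the solver CCOpt [14].

That theorem assumes a condition, MPEC-SSOSC, that asks for positive curvature along directions that are infeasible for the MPEC. Weaker conditions already imply local optimality; see Scheel and Scholtes [16] and Ralph and Wright [15]. Penalty formulations [1, 11, 15] can be exact under weaker conditions, but they keep the bounds $x_1,x_2\ge0$, and so they lose strict complementarity when a biactive multiplier vanishes. Fast local convergence without MPEC-SSOSC is known for active-set and semismooth Newton methods [9, 10], which treat the complementarity structure explicitly. We know of no earlier result that determines whether a smooth nondegenerate relaxation can do without it.

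We study three weaker conditions, each with an associated condition number $\kappa$ (see section 2). Table 1.1 gives the resulting thresholds.

**Table 1.1.** *Thresholds on the condition number.*

| Second-order condition | Two-sided scheme, $\kappa_0$ | Weighted scheme and lower bound, $\kappa_*$ |
|---|---|---|
| B-SOSC: sufficiency on every branch | $4/3$ | $\approx1.756$ |
| R-SOSC: sufficiency for the relaxed NLP | $2$ | $2$ |
| B-SSOSC: strong sufficiency on every branch | $2$ | $2\pi/(\pi-2)\approx5.504$ |

The remaining hypotheses of [6, Theorem 3.1] are in force throughout. In section 3 we show that the two-sided scheme succeeds for $\kappa<\kappa_0$ if the multipliers of the non-biactive pairs do not vanish, and that it can fail at $\kappa_0$. In section 4 we add weights to the objective and obtain a scheme that succeeds for all $\kappa<\kappa_*$. Section 5 contains the matching lower bound: for any fixed $\kappa>\kappa_*$, no scheme whose members are described by $o(n^2)$ bits can succeed. We also show that, unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time scheme reaches $\kappa=10$ under either branch condition.

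The Gaussian averaging in section 4 follows ideas behind Nesterov's $\pi/2$ theorem [13] and the matrix cube theorem of Ben-Tal and Nemirovski [2]. The B-SSOSC case of Theorem 4.2 is a close relative of the latter. The constant for B-SOSC is a minimum over an angle, as in Goemans and Williamson [7]. The net argument in section 5.2 is the one used in Milman's proof of Dvoretzky's theorem [12].

### 1.2. Definitions.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $[\,\cdot\,]_j$ for the $j$th component, $\circ$ for the componentwise product, and $a^+=\max(a,0)$. The complementarity set is

$$\mathcal C=\{w=(x_1,x_2)\in\mathbb R^{2n}\mid\min(x_1,x_2)=0\}.$$

In matrices, the components of $w$ are ordered pair by pair.

A KKT point of an NLP is a *nondegenerate minimizer* if the active constraint gradients are linearly independent (LICQ), the active inequalities have positive multipliers (SCS), and the Hessian of the Lagrangian is positive definite on the null space of the active gradients (SOSC).

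For a closed, possibly nonconvex cone $K$, let

$$h_K(g)=\max\{w^Tg\mid w\in K,\ \|w\|\le1\}.$$

This function is nonnegative, sublinear, and 1-Lipschitz. For a product of cones, $h_K^2$ is the sum of the corresponding squares for the factors. For any matrix $M$ and $s\ge0$,

$$\|M^Tw\|\le s\|w\|\ \text{ for all }w\in K\quad\Longleftrightarrow\quad h_K(M\xi)\le s\|\xi\|\ \text{ for all }\xi,\tag{1.1}$$

because both sides say that $w^TM\xi\le s\|w\|\|\xi\|$ for all $w\in K$ and all $\xi$.

We use four standard facts.

* **(F1)** (Finsler's lemma.) If $Q'\succeq0$ and the symmetric matrix $Q$ is positive definite on the null space of $Q'$, then $Q+\sigma Q'\succ0$ for all large $\sigma$.
* **(F2)** Any subset of a ball of radius $R$ in a $k$-dimensional normed space contains an $\epsilon$-net of itself with at most $(1+2R/\epsilon)^k$ points [12].
* **(F3)** A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\epsilon$ with probability at most $\exp(-\epsilon^2/(2\Lambda^2))$ [4].
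* **(F4)** (Šidák [18].) If $a$ and $b$ are the absolute values of two centered, jointly Gaussian variables, then $\Pr(a\le s,\,b\le t)\ge\Pr(a\le s)\Pr(b\le t)$ for all $s,t$.

## 2. Optimality conditions for MPECs.

### 2.1. First-order conditions and constraint qualifications.

Let $A(x)$ be the Jacobian of $c$, and let $\mathcal L(x,y)=f(x)-y^Tc(x)$. Pair $j$ is *biactive* at a feasible point $x^*$ if $[x_1^*]_j=[x_2^*]_j=0$. The triple $(x^*,y^*,z^*)$ is *strongly stationary* if $\nabla_x\mathcal L(x^*,y^*)=z^*$, $x^*\circ z^*=0$, $z_0^*\ge0$, and both multipliers of every biactive pair are nonnegative.

**Assumption 2.1.** *The triple $(x^*,y^*,z^*)$ is strongly stationary. The columns of $A(x^*)$ that correspond to positive components of $x^*$ form a matrix of full row rank (MPEC-LICQ), and $\max(x_0^*,z_0^*)>0$ (MPEC-WSCS).*

### 2.2. Second-order sufficiency conditions.

Write $\nabla^2\mathcal L^*=\nabla^2_{xx}\mathcal L(x^*,y^*)$. Under Assumption 2.1, MPEC-SSOSC [6, Definition 2.7] says that $\nabla^2\mathcal L^*$ is positive definite on

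$$\mathcal F=\{p\mid A(x^*)p=0,\ [p]_i=0\text{ whenever }[z^*]_i\ne0\}.$$

Let $\mathcal W$ be the set of components that belong to a biactive pair and have a zero multiplier. A pair is *double* if both of its components are in $\mathcal W$. The other elements of $\mathcal W$ are *single*. Define

$$\mathcal S=\{p\mid A(x^*)p=0,\ [p]_i=0\text{ whenever }[x^*]_i=0\text{ and }i\notin\mathcal W\}.$$

Thus $\mathcal S$ consists of the vectors in $\mathcal F$ that vanish on the zero component of every non-biactive pair.

**Definition 2.2.** *Each condition below requires $p^T\nabla^2\mathcal L^*p>0$ for all nonzero $p\in\mathcal S$ with $p_{\mathcal W}\in K$. The cone $K$ is a product with one factor for each double pair and one for each single component:*

| Condition | Double pair | Single component |
|---|---|---|
| B-SOSC | $\{w\in\mathbb R^2_+\mid w_1w_2=0\}$ | $\mathbb R_+$ |
| R-SOSC | $\mathbb R^2_+$ | $\mathbb R_+$ |
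| B-SSOSC | $\{w\in\mathbb R^2\mid w_1w_2=0\}$ | $\mathbb R$ |

A *branch* is an NLP obtained by fixing at zero one vanishing component of each pair. B-SOSC and B-SSOSC are the ordinary and the strong second-order sufficient conditions on all branches; compare [9, 15]. R-SOSC is the weaker of the two conditions stated in [6] (Definition 2.6 there).

### 2.3. The condition number.

Suppose that one of the three conditions holds. Then $\nabla^2\mathcal L^*$ is positive definite on $\{p\in\mathcal S\mid p_{\mathcal W}=0\}$. By MPEC-LICQ, the map $p\mapsto p_{\mathcal W}$ takes $\mathcal S$ onto $\mathbb R^{\mathcal W}$. Hence

$$w^THw=\min\{p^T\nabla^2\mathcal L^*p\mid p\in\mathcal S,\ p_{\mathcal W}=w\}\tag{2.1}$$

defines a symmetric matrix $H$, which we call the *reduced Hessian*.

**Definition 2.3.** *The condition number of $x^*$ for the chosen condition is*

$$\kappa=\frac{\lambda_{\max}(H)}{\min\{w^THw\mid w\in K,\ \|w\|=1\}},$$

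*with $\kappa=1$ if $\mathcal W$ is empty.*

Our lower bounds need only the quadratic problems

$$\boxed{\text{(MPEC-}H)\qquad\underset{w}{\text{minimize}}\quad\tfrac12w^THw\quad\text{subject to}\quad w\in\mathcal C.}$$

Here the origin satisfies Assumption 2.1, all pairs are double, the reduced Hessian is $H$, and $K\supseteq\mathcal C$. For $\kappa\ge1$ let

$$\mathcal H_n(\kappa)=\{H=H^T\mid H\preceq\kappa I,\ \ w^THw\ge\|w\|^2\text{ for all }w\in K\}.$$

Up to a positive factor, these are the problems (MPEC-$H$) that satisfy the chosen condition with condition number at most $\kappa$.

## 3. Relaxation schemes for MPECs.

### 3.1. Nondegenerate relaxations.

The following definition is broad enough to include penalty, elastic, and lifted formulations.

**Definition 3.1.** *A* relaxation *consists of twice continuously differentiable functions $P$ (scalar valued), $G$, and $E$ of $(w,u)\in\mathbb R^{2n}\times\mathbb R^q$, and a continuous map $U:\mathcal C\to\mathbb R^q$, such that $P\le0$, $G\ge0$, and $E=0$ at $(w,U(w))$ for every $w\in\mathcal C$. With $w=(x_1,x_2)$, the relaxed problem is*

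$$\begin{array}{ll}\underset{x,u}{\text{minimize}}&f(x)+P(w,u)\\ \text{subject to}&c(x)=0,\quad x_0\ge0,\quad G(w,u)\ge0,\quad E(w,u)=0.\end{array}\tag{3.1}$$

*The relaxation* recovers *$x^*$ if $P(w^*,U(w^*))=0$ and $(x^*,U(w^*))$ is a nondegenerate minimizer of (3.1). A* scheme *is a family of relaxations.*

The numbers of constraints and of auxiliary variables $u$ are arbitrary and may be zero. A recovered point is a strict local minimizer of (MPEC), because $f(x)\ge f(x)+P(w,U(w))>f(x^*)$ for all other feasible $x$ nearby. We say that a relaxation *recovers $H$* if it recovers the origin in (MPEC-$H$).

The two-sided scheme has $P=0$, no auxiliary variables, and the constraints

$$x_1\ge-\delta_1,\qquad x_2\ge-\delta_2,\qquad x_1\circ x_2\le\delta_c.\tag{3.2}$$

**Theorem 3.2** (DeMiguel et al. [6, Theorem 3.1]). *Suppose that Assumption 2.1 and MPEC-SSOSC hold. Set $[\delta_i]_j=0$ if $[z_i^*]_j>0$, for $i=1,2$. Set $[\delta_c]_j=0$ if $[z_1^*]_j<0$ or $[z_2^*]_j<0$. Let all other parameters be positive. Then (3.2) recovers $x^*$.*

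For the quadratic problems, recovery without auxiliary variables has a simple consequence.

**Lemma 3.3.** *If a relaxation without auxiliary variables recovers $H$, then $S=\nabla^2P(0)$ satisfies $H+S\succ0$, and $w^TSw\le0$ for all $w\in\mathcal C$.*

*Proof.* The set $\mathcal C$ contains the nonnegative coordinate half-axes. Hence $\nabla P(0)\le0$, the gradients of the active inequalities are nonnegative, and the gradients of the equalities are zero. By LICQ there are no equalities. The KKT conditions express $\nabla P(0)$ as a nonnegative combination of the active gradients, so $\nabla P(0)=0$. By LICQ the multipliers vanish, and by SCS no inequality is active. SOSC now reads $H+S\succ0$. The last claim follows by expanding $P(\tau w)\le0$ as $\tau\downarrow0$. □

### 3.2. Two examples.

Let $n=1$ and $f=x_1^2+x_2^2-4x_1x_2$. The origin satisfies B-SSOSC with $\kappa=3$. The Hessian is indefinite, so by Lemma 3.3 no choice of parameters in (3.2) recovers it. Adding $P=4x_1x_2$ leaves the objective unchanged on $\mathcal C$ and makes it strictly convex. After this change, any positive parameters recover the origin.

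Such a repair is not always possible. Let $n=2$ and

$$R=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad H=\begin{bmatrix}I&\frac34R\\ \frac34R&I\end{bmatrix},\qquad X=\begin{bmatrix}I&-R/\sqrt2\\-R/\sqrt2&I\end{bmatrix}\succeq0.$$

Each branch Hessian has eigenvalues $1/4$ and $7/4$, so B-SSOSC holds. However, $\operatorname{tr}(HX)=4-3\sqrt2<0$, and adding multiples of the two products $[x_1]_j[x_2]_j$ does not change this trace. No choice of weights makes the Hessian positive definite. This is the classical obstruction to positive definite completion on a four-cycle [8].

### 3.3. The threshold for the two-sided scheme.

Let $h$ denote the function $h_K$ for one double pair. For $g\in\mathbb R^2$ put

$$a=|g_1+g_2|/\sqrt2,\qquad b=|g_1-g_2|/\sqrt2.\tag{3.3}$$

Then $\|g\|^2=a^2+b^2$ and $\max(|g_1|,|g_2|)=(a+b)/\sqrt2$. Also, $g_1g_2>0$ exactly when $a>b$. It follows that

$$\frac{h(g)^2+h(-g)^2}{2}=\begin{cases}\frac12(a^2+b^2)-\frac14\big((a-b)^+\big)^2&\text{for B-SOSC},\\[2pt] \frac12(a^2+b^2)&\text{for R-SOSC},\\[2pt] \frac12(a^2+b^2)+ab&\text{for B-SSOSC}.\end{cases}\tag{3.4}$$

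Let $\gamma_0=\frac14,\frac12,\frac12$ in the three cases, and let $\kappa_0=1/(1-\gamma_0)$.

**Lemma 3.4.** *Let $0\le\mu\le L$. If $H\preceq LI$ and $w^THw\ge\mu\|w\|^2$ on $K$, then $H\succeq\big(L-(L-\mu)/\gamma_0\big)I$.*

*Proof.* Write $LI-H=MM^T$. By (1.1),

$$h_K(M\xi)^2\le(L-\mu)\|\xi\|^2\quad\text{for all }\xi.\tag{3.5}$$

The quantity (3.4) is at least $\gamma_0\|g\|^2$, and so is its analogue for a single component. Summing over the factors of $K$ and applying (3.5) to $\pm\xi$ gives $\gamma_0\|M\xi\|^2\le(L-\mu)\|\xi\|^2$. □

Taking $K=\mathcal C$ and $\mu=0$ gives a bound that we use later:

$$Q\preceq\kappa I\ \text{ and }\ w^TQw\ge0\text{ on }\mathcal C\quad\Longrightarrow\quad\|Q\|\le3\kappa.\tag{3.6}$$

**Proposition 3.5.** *Suppose that Assumption 2.1 and one of the conditions of Definition 2.2 hold, and that the zero component of every non-biactive pair has a nonzero multiplier. If $\kappa<\kappa_0$, then the two-sided scheme recovers $x^*$. For each condition, there is a problem (MPEC-$H$) with $n=2$ and $\kappa=\kappa_0$ that the two-sided scheme does not recover.*

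*Proof.* If $\kappa<\kappa_0$, Lemma 3.4 gives $H\succ0$, so $\nabla^2\mathcal L^*$ is positive definite on $\mathcal S$. The hypothesis on the multipliers gives $\mathcal F=\mathcal S$, and Theorem 3.2 applies.

For the second claim, let $g=\frac12(1,1,-1,-1)$ and $H=I-gg^T$. In each case $h_K(g)^2=h_K(-g)^2=\gamma_0$, so the condition number is $1/(1-\gamma_0)$. Because $H$ is singular, Lemma 3.3 excludes recovery. □

## 4. A weighted relaxation scheme.

The *weighted scheme* combines the constraints (3.2) with

$$P(w)=\rho^T(x_1\circ x_2)+\sigma\|x_1\circ x_2\|^2,\qquad\rho\in\mathbb R^n,\quad\sigma\ge0.\tag{4.1}$$

The weights $\rho_j$ may have either sign. Their purpose is to supply curvature, and they do not act as penalty parameters. Define $\kappa_*=1/(1-\gamma_*)$, where

$$\gamma_*=\begin{cases}\displaystyle\min_{0\le\theta\le\pi}\frac{\pi+\theta+\sin\theta}{2\pi(1+\sin\theta)}\approx0.4305&\text{for B-SOSC},\\[8pt] 1/2&\text{for R-SOSC},\\[2pt] 1/2+1/\pi&\text{for B-SSOSC}.\end{cases}\tag{4.2}$$

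The quotient in the first line equals $\frac12$ at $0$, equals $1$ at $\pi$, and equals $\frac38+\frac1{4\pi}<\frac12$ at $\pi/2$. Its minimum is therefore less than $\frac12$ and is attained in $(0,\pi)$.

### 4.1. A Gaussian inequality.

Let $J=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. Let $g$ be a centered Gaussian vector in $\mathbb R^2$. With $a$ and $b$ as in (3.3), put $\alpha=(\mathbb Ea^2)^{1/2}$ and $\beta=(\mathbb Eb^2)^{1/2}$. Diagonalizing $J$ and minimizing over $t$ gives

$$\inf_{|t|<1}\mathbb E\,g^T(I+tJ)^{-1}g=\inf_{|t|<1}\left(\frac{\alpha^2}{1+t}+\frac{\beta^2}{1-t}\right)=\frac{(\alpha+\beta)^2}{2}.\tag{4.3}$$

The next lemma yields the weights, and its equality case yields the lower bound.

**Lemma 4.1.** *Every such $g$ satisfies $\mathbb E\,h(g)^2\ge\gamma_*(\alpha+\beta)^2/2$. Equality holds for some $g$ with $\alpha+\beta=\sqrt2$.*

*Proof.* By symmetry, $\mathbb Eh(g)^2$ is the mean of (3.4). We first reduce to the case in which $g_1+g_2$ and $g_1-g_2$ are independent. We have

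$$\mathbb E\,ab=\iint_{s,t>0}\Pr(a>s,\,b>t)\,ds\,dt,\qquad\mathbb E\big((a-b)^+\big)^2=2\iint_{0<t<s}\Pr(a>s,\,b\le t)\,ds\,dt.$$

By (F4), the first integrand is at least the product of the marginal probabilities, and the second is at most that product. For fixed $\alpha$ and $\beta$, independence therefore minimizes the mean of (3.4).

Now assume independence. By homogeneity we may take $\alpha=\cos(\theta/2)$ and $\beta=\sin(\theta/2)$ with $\theta\in[0,\pi]$. Then $(\alpha+\beta)^2/2=(1+\sin\theta)/2$ and $\mathbb E\,ab=(2/\pi)\alpha\beta=(\sin\theta)/\pi$.

In polar coordinates, $(a,b)=(\alpha r\cos\phi,\beta r\sin\phi)$, where $\phi$ is uniform on $[0,\pi/2]$ and independent of $r$, and $\mathbb Er^2=2$. Hence $a-b=r\cos(\phi+\theta/2)$, and

$$\mathbb E\big((a-b)^+\big)^2=\frac4\pi\int_{\theta/2}^{\pi/2}\cos^2s\,ds=\frac{\pi-\theta-\sin\theta}{\pi}.$$

In the three cases, the ratio of $\mathbb Eh(g)^2$ to $(\alpha+\beta)^2/2$ is thus

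$$\frac{\pi+\theta+\sin\theta}{2\pi(1+\sin\theta)},\qquad\frac1{1+\sin\theta},\qquad\frac{1+(2/\pi)\sin\theta}{1+\sin\theta}.$$

The minima over $\theta$ are the values (4.2), the last two being attained at $\theta=\pi/2$. Rescaling a minimizer gives the equality case. □

### 4.2. Choosing the weights.

For weights $\rho$ indexed by the double pairs, let $D(\rho)$ be the block-diagonal matrix with block $\rho_jJ$ for double pair $j$ and with zero for each single component. It is the Hessian of $\sum_j\rho_j[x_1]_j[x_2]_j$.

**Theorem 4.2.** *Let $0\le\mu\le L$, and suppose that $H\preceq LI$ and $w^THw\ge\mu\|w\|^2$ on $K$. For every $\lambda>(L-\mu)/\gamma_*$ there are weights with $|\rho_j|<\lambda$ such that*

$$H+D(\rho)\succeq(L-\lambda)I.\tag{4.4}$$

*Proof.* Write $LI-H=MM^T$, so that (3.5) holds. Let $t$ range over the vectors with $|t_j|<1$, and let $Y$ range over the compact convex set of positive semidefinite matrices of trace one. The function

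$$\Phi(t,Y)=\operatorname{tr}\big(M^T(I+D(t))^{-1}MY\big)$$

is continuous, convex in $t$, and linear in $Y$. The minimax theorem [19] gives

$$\inf_t\lambda_{\max}\big(M^T(I+D(t))^{-1}M\big)=\sup_Y\inf_t\Phi(t,Y).\tag{4.5}$$

Fix $Y$, let $\xi$ be a centered Gaussian vector with covariance $Y$, and put $g=M\xi$. Then $\Phi(t,Y)=\mathbb E\,g^T(I+D(t))^{-1}g$, and the infimum over $t$ separates over the factors of $K$.

By (4.3) and Lemma 4.1, a double pair contributes at most $1/\gamma_*$ times its contribution to $\mathbb Eh_K(g)^2$. A single component contributes its variance, and the same bound holds for it. Indeed, its contribution to $\mathbb Eh_K(g)^2$ is the full variance under B-SSOSC, and it is half the variance under the other two conditions, for which $\gamma_*\le\frac12$. By (3.5),

$$\inf_t\Phi(t,Y)\le\frac{\mathbb E\,h_K(M\xi)^2}{\gamma_*}\le\frac{L-\mu}{\gamma_*}.$$

It follows from (4.5) that some $t$ satisfies $M^T(I+D(t))^{-1}M\preceq\lambda I$, or equivalently $MM^T\preceq\lambda(I+D(t))$. With $\rho=\lambda t$, this is (4.4). □

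Because (4.4) is a linear matrix inequality in $\rho$, suitable weights can be computed from $H$ by semidefinite programming. We now return to general MPECs.

**Theorem 4.3.** *Suppose that Assumption 2.1 holds, and that one of the conditions of Definition 2.2 holds with $\kappa<\kappa_*$. Then there are $\rho$ and $\sigma$ such that $(x^*,y^*,z^*)$ satisfies Assumption 2.1 and MPEC-SSOSC for the MPEC with objective $f+P$, where $P$ is given by (4.1). In particular, the weighted scheme recovers $x^*$.*

*Proof.* If $\mathcal W$ is empty, take $\rho=0$. Otherwise let $L$ and $\mu$ be the numerator and denominator in Definition 2.3. The inequality $\kappa<\kappa_*$ is equivalent to $(L-\mu)/\gamma_*<L$, so Theorem 4.2 gives weights with $H+D(\rho)\succ0$. Set $\rho_j=0$ for all pairs that are not double.

The gradient of $P$ vanishes at $x^*$, so Assumption 2.1 continues to hold with the same multipliers. The Hessian of the new Lagrangian has the quadratic form

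$$\Big(p^T\nabla^2\mathcal L^*p+p_{\mathcal W}^TD(\rho)p_{\mathcal W}\Big)+2\sigma\|x_2^*\circ p_1+x_1^*\circ p_2\|^2.$$

The term in parentheses is positive for all nonzero $p\in\mathcal S$. This follows from (2.1) if $p_{\mathcal W}\ne0$, and from Definition 2.2 if $p_{\mathcal W}=0$. Within $\mathcal F$, the squared norm vanishes exactly on $\mathcal S$. By (F1), the whole form is positive definite on $\mathcal F$ for large $\sigma$. This is MPEC-SSOSC. Finally, $P=0$ on $\mathcal C$, so Theorem 3.2 applied to $f+P$ gives recovery. □

The modified MPEC has the same feasible set as the original and the same objective values on that set. It satisfies the nondegeneracy assumptions used in the local convergence analysis of [6].

## 5. Lower bounds for general schemes.

The weighted scheme uses few of the available degrees of freedom. A general relaxation may couple all pairs, introduce auxiliary variables, and exploit any inequality that is valid on $\mathcal C$. In this section we show that none of this moves the threshold unless the scheme is very large.

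### 5.1. The curvature supplied by a relaxation.

The following lemma extends Lemma 3.3 to relaxations with auxiliary variables.

**Lemma 5.1.** *For each relaxation there is a sequence of symmetric matrices $S_k\preceq S_{k+1}$, with nonpositive diagonal entries, such that every recovered $H$ satisfies $H+S_k\succ0$ for all large $k$.*

*Proof.* We may assume that at least one matrix is recovered. Let $u^*=U(0)$, and let $\Gamma$ collect the equality constraints and the inequalities that are active at $(0,u^*)$. The objective of (MPEC-$H$) has zero gradient at the origin. By LICQ, the multiplier $\nu$ of $\Gamma$ is therefore the same for every recovered $H$. Define

$$\ell_k=P-\nu^T\Gamma+k\|\Gamma\|^2,\qquad N_k=\nabla^2\ell_k(0,u^*).$$

The function $\ell_k$ and its gradient vanish at $(0,u^*)$, and $N_k$ is nondecreasing in $k$. By SOSC and (F1), each recovered $H$ satisfies

$$\begin{bmatrix}H&0\\0&0\end{bmatrix}+N_k\succ0\quad\text{for all large }k.\tag{5.1}$$

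In particular, the $uu$ block of $N_k$ is positive definite from some index on. Start the sequence at that index, and define the Schur complement $S_k$ by

$$w^TS_kw=\min_v\,(w,v)^TN_k(w,v).$$

These matrices are nondecreasing, and (5.1) implies $H+S_k\succ0$.

It remains to check the diagonal. Fix $k$ and a coordinate vector $e$. For $\tau>0$, the point $(\tau e,U(\tau e))$ is feasible, and it tends to $(0,u^*)$ as $\tau\downarrow0$. At this point $P\le0$ and the equality components of $\Gamma$ vanish. Each inequality component has $\Gamma_i\ge0$, $\Gamma_i\to0$, and $\nu_i>0$ by SCS, so $-\nu_i\Gamma_i+k\Gamma_i^2\le0$ for small $\tau$. Hence $\ell_k\le0$ there.

Put $d=(\tau e,U(\tau e)-u^*)$. For every $\epsilon>0$, Taylor's theorem gives $d^T(N_k-\epsilon I)d\le0$ when $\tau$ is small. If $\epsilon$ is so small that the $uu$ block of $N_k-\epsilon I$ is positive definite, then the Schur complement of that matrix is nonpositive at $e$. Letting $\epsilon\to0$ gives $e^TS_ke\le0$. □

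### 5.2. Random problems above the threshold.

**Theorem 5.2.** *Fix one of the three conditions and $\kappa>\kappa_*$. There are constants $\eta,\omega>0$ and, for every large $n$, a probability distribution on $\mathcal H_n(\kappa)$ such that*

$$\Pr(H+S+\eta I\succ0)\le e^{-\omega n^2}\tag{5.2}$$

*for every fixed symmetric $S$ with nonpositive diagonal. Consequently, any fixed relaxation recovers $H$ with probability at most $e^{-\omega n^2}$.*

*Proof.* We first construct a random matrix $H$, then show that it lies in $\mathcal H_n(\kappa)$ with probability at least $\frac12$, and finally bound the probability in (5.2).

*Construction.* The inequality $\kappa>\kappa_*$ is equivalent to $(\kappa-1)/\gamma_*>\kappa$. We can therefore choose $\epsilon\in(0,1)$ and $\eta>0$ so that the numbers

$$s=\frac{\sqrt{\gamma_*}+\epsilon}{1-\epsilon},\qquad m=\frac{\kappa-1}{s^2},\qquad\kappa'=\kappa+2\eta$$

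satisfy $m>\kappa'$.

Let $\Sigma$ be the covariance matrix of the equality case in Lemma 4.1. Then $\|\Sigma\|\le\alpha^2+\beta^2\le2$. Let $g\in\mathbb R^{2n}$ consist of $n$ independent centered Gaussian pairs, each with covariance $\Sigma/n$. By the choice of $\Sigma$, we have $\mathbb Eh_K(g)^2=\gamma_*$. Let the columns of $M$ be $r$ independent copies of $g$, and define

$$r=\left\lfloor\frac{\epsilon^2n}{8\log(3/\epsilon)}\right\rfloor,\qquad H=\kappa I-mMM^T.$$

*Membership in $\mathcal H_n(\kappa)$.* For a unit vector $\xi\in\mathbb R^r$, the vector $M\xi$ has the distribution of $g$. Thus $h_K(M\xi)$ has mean at most $\sqrt{\gamma_*}$, and it is distributed as a $\sqrt{2/n}$-Lipschitz function of a standard Gaussian vector. By (F3),

$$\Pr\big(h_K(M\xi)>\sqrt{\gamma_*}+\epsilon\big)\le e^{-\epsilon^2n/4}.$$

By (F2), the unit sphere of $\mathbb R^r$ has an $\epsilon$-net of size at most $(3/\epsilon)^r\le e^{\epsilon^2n/8}$. With probability at least $1-e^{-\epsilon^2n/8}$, the bound $h_K(M\xi)\le\sqrt{\gamma_*}+\epsilon$ holds on the entire net.

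In that event, sublinearity shows that the maximum $\bar h$ of $h_K(M\xi)$ on the sphere satisfies $\bar h\le\sqrt{\gamma_*}+\epsilon+\epsilon\bar h$. Hence $\bar h\le s$. By (1.1), $w^THw\ge(\kappa-ms^2)\|w\|^2=\|w\|^2$ on $K$. Since $H\preceq\kappa I$, we conclude that $H\in\mathcal H_n(\kappa)$.

*The probability of success.* Fix $S$ with nonpositive diagonal, and put $W=\kappa'I+S$. The event $H+S+\eta I\succ0$ is the event $W\succ\eta I+mMM^T$. It is empty unless $W\succ\eta I$, which we now assume. The event implies $mM^TW^{-1}M\prec I$, and hence

$$T\equiv\operatorname{tr}(M^TW^{-1}M)<r/m.\tag{5.3}$$

We show that the mean of $T$ is larger than $r/m$ by a constant factor. Let $W_{jj}$ be the diagonal block of $W$ for pair $j$. Its diagonal entries are at most $\kappa'$, so $0\prec W_{jj}\preceq\kappa'(I+t_jJ)$ for some $t_j$, and necessarily $|t_j|<1$. The block inversion formula gives

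$$(W^{-1})_{jj}\succeq(W_{jj})^{-1}\succeq(I+t_jJ)^{-1}/\kappa'.$$

By (4.3) and $\alpha+\beta=\sqrt2$,

$$\mathbb ET=\frac rn\sum_{j=1}^n\operatorname{tr}\big((W^{-1})_{jj}\Sigma\big)\ge\frac r{\kappa'}.$$

Thus (5.3) implies $T<(1-\zeta)\mathbb ET$, where $\zeta=1-\kappa'/m>0$.

The variable $T$ is a positive semidefinite quadratic form in Gaussian variables. It can be written as $\sum_i\lambda_i\chi_i^2$, with independent standard Gaussians $\chi_i$ and

$$0\le\lambda_i\le\|W^{-1}\|\,\|\Sigma\|/n\le2/(\eta n).$$

For $\tau\ge0$ we have $\mathbb Ee^{-\tau\lambda_i\chi_i^2}=(1+2\tau\lambda_i)^{-1/2}\le e^{-\tau\lambda_i+\tau^2\lambda_i^2}$. Applying Markov's inequality, optimizing over $\tau$, and using $\sum_i\lambda_i^2\le2\,\mathbb ET/(\eta n)$ gives

$$\Pr\big(T<(1-\zeta)\mathbb ET\big)\le\exp\left(-\frac{\zeta^2(\mathbb ET)^2}{4\sum_i\lambda_i^2}\right)\le\exp\left(-\frac{\zeta^2\eta\,nr}{8\kappa'}\right).$$

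Now condition on $H\in\mathcal H_n(\kappa)$. For large $n$, this increases probabilities by a factor of at most two. Because $r$ grows linearly in $n$, (5.2) follows for a suitable $\omega>0$.

Finally, by Lemma 5.1, the matrices recovered by a fixed relaxation lie in an increasing union of events $\{H+S_k\succ0\}$. Each has probability at most $e^{-\omega n^2}$, and therefore so does the union. □

### 5.3. The size of a scheme.

Let $N(n,\kappa)$ be the least cardinality of a scheme in which every $H\in\mathcal H_n(\kappa)$ is recovered by some member. The member may be chosen with full knowledge of $H$. Thus $\log_2N(n,\kappa)$ is the number of bits needed to specify the relaxation.

**Theorem 5.3.** *Fix one of the three conditions and $\kappa\ge1$. As $n\to\infty$,*

$$\log N(n,\kappa)=\begin{cases}O(n)&\text{if }\kappa<\kappa_*,\\ \Theta(n^2)&\text{if }\kappa>\kappa_*,\end{cases}$$

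*with constants that depend on $\kappa$. The first bound is attained by members of the weighted scheme.*

*Proof.* Suppose that $\kappa<\kappa_*$, and fix $\lambda$ with $(\kappa-1)/\gamma_*<\lambda<\kappa$. For each $H\in\mathcal H_n(\kappa)$, Theorem 4.2 gives weights with $|\rho_j|<\lambda$ and $H+D(\rho)\succeq(\kappa-\lambda)I$. Round each weight to a nearest integer multiple of $\kappa-\lambda$. This changes $D(\rho)$ by at most $(\kappa-\lambda)/2$ in norm, so the sum remains positive definite. With $\sigma=0$ and all parameters in (3.2) equal to one, the rounded weights recover $H$. The number of possible values of each weight depends only on $\kappa$.

Suppose that $\kappa>\kappa_*$. Theorem 5.2 and the union bound give $N(n,\kappa)\ge e^{\omega n^2}$. For the upper bound, (3.6) and (F2) provide a $\frac14$-net of $\mathcal H_n(\kappa)$ with at most $(1+24\kappa)^{n(2n+1)}$ elements. For each $H'$ in the net, take the relaxation with no constraints and

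$$P(w)=-\tfrac12w^T\big(H'-\tfrac12I\big)w.$$

This function is nonpositive on $\mathcal C$. If $\|H-H'\|\le\frac14$, then the relaxed Hessian $H-H'+\frac12I$ is positive definite, and $H$ is recovered. □

Allowing real weights of unlimited precision does not avoid the lower bound.

**Corollary 5.4.** *Fix one of the three conditions and $\kappa>\kappa_*$. Consider a possibly infinite scheme without auxiliary variables, with arbitrary constraints, whose functions $P$ lie in a linear space of dimension $k$. If it recovers every $H\in\mathcal H_n(\kappa)$, then $k=\Omega(n^2)$.*

*Proof.* Consider the matrices $S=\nabla^2P(0)$ of the members that recover some $H\in\mathcal H_n(\kappa)$. By Lemma 3.3, $-S\preceq\kappa I$ and $-S$ is nonnegative on $\mathcal C$. Hence $S$ has nonpositive diagonal, and $\|S\|\le3\kappa$ by (3.6). By (F2), this set of matrices contains an $\eta$-net with at most $(1+6\kappa/\eta)^k$ elements. Every $H\in\mathcal H_n(\kappa)$ satisfies $H+S'+\eta I\succ0$ for some $S'$ in the net. By (5.2), $(1+6\kappa/\eta)^k\ge e^{\omega n^2}$. □

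### 5.4. Polynomial-time schemes.

The scheme with $O(n^2)$ bits in Theorem 5.3 comes with no efficient test of which bit strings describe valid relaxations. At $\kappa=10$, this difficulty is intrinsic.

Call a scheme *polynomial-time* if its members are named by bit strings and there is a polynomial-time algorithm with the following behavior. Given $n$ in unary and a string, it rejects the string if it names no member. Otherwise it returns, as rational numbers, the values and the first two derivatives of $P$, $G$, and $E$ at $(0,U(0))$.

We use the following form of the reduction of Briët, Regev, and Saket [5] for the little Grothendieck problem; see also [3]. *For every $\epsilon>0$ there is a polynomial-time map from Boolean formulas to rational subspaces $V\subseteq\mathbb R^n$ with two properties. If the formula is satisfiable, then $V$ contains a vector in $\{-1,1\}^n$. If it is not, then $\|v\|_1\le(\sqrt{2/\pi}+\epsilon)\sqrt n\,\|v\|$ for all $v\in V$.*

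**Proposition 5.5.** *Consider B-SSOSC or B-SOSC. Suppose that a polynomial-time scheme recovers every rational $H\in\mathcal H_n(10)$, for all $n$, by a member whose name has length polynomial in the encoding length of $H$. Then $\mathrm{NP}=\mathrm{coNP}$.*

*Proof.* The class for B-SOSC contains the class for B-SSOSC, so it is enough to treat the latter. Apply the reduction with $\sqrt{2/\pi}+\epsilon=\frac45$. Let $\Pi$ be the orthogonal projector onto the subspace of vectors $g\in\mathbb R^{2n}$ whose $j$th pair is $(t+v_j,\,t-v_j)$, where $t\in\mathbb R$ and $v\in V$. The matrix $H=10(I-\Pi)$ is rational and can be computed in polynomial time.

If the formula is satisfiable, take $t=1$ and $v\in V\cap\{-1,1\}^n$. Then $g$ is a nonzero element of $\mathcal C$ with $Hg=0$. The origin is not a strict local minimizer, so no relaxation recovers $H$.

If the formula is unsatisfiable, then every $g$ in the range of $\Pi$ satisfies

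$$h_K(g)^2=nt^2+\|v\|^2+2|t|\,\|v\|_1\le\tfrac95\big(nt^2+\|v\|^2\big)=\tfrac9{10}\|g\|^2.$$

By (1.1), $\|\Pi w\|^2\le\frac9{10}\|w\|^2$ on $K$. Hence $H\in\mathcal H_n(10)$, and some member with a short name recovers it.

Given the name, recovery can be checked in polynomial time by rational linear algebra. The name is therefore a certificate of unsatisfiability. □

## 6. Conclusions.

The strong second-order condition in [6, Theorem 3.1] can be replaced by any of three weaker conditions, provided that the condition number is below $\kappa_*$ and weights are added to the objective. For each fixed condition number above $\kappa_*$, every scheme in the sense of Definition 3.1 needs $\Omega(n^2)$ bits to specify a relaxation, which is the order of the number of entries in the Hessian. Under R-SOSC, the two-sided scheme already reaches this threshold on the quadratic problems. Under the two branch conditions, the weighted scheme goes strictly further.

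These lower bounds concern smooth relaxations with a nondegenerate minimizer. They do not restrict active-set or semismooth methods, or methods that tolerate a singular Jacobian. We have not treated the boundary case $\kappa=\kappa_*$, the best constant in Proposition 5.5, or rules for updating the weights during an interior-point iteration.
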